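\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\paradot}[1]{\medskip\noindent{\bf #1.}}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbf E}
\newcommand{\En}{\mathcal E}
\newcommand{\No}{\mathcal N}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dep}{\operatorname{dep}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\argmin}{\operatornamewithlimits{arg\,min}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title{\bf Lempel--Ziv versus Bayes in Compressed Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A signal can be estimated from noisy random linear measurements by
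minimising compressed length plus squared residual. Zhu, Baron and Duarte
conjectured that, for every bounded stationary ergodic source and every
sampling rate, this rule has asymptotically at most twice the Bayes risk.
We disprove the conjecture, for every estimator and with any constant in
place of two. We then show that it can fail only at a first-order phase
transition. At all other sampling rates, hence at all but countably many,
every universal compressor gives exactly twice the Bayes risk. This covers
the computable Lempel--Ziv and empirical entropy codes. The proof adapts an
incompressibility argument that Lattimore and Hutter gave for
classification.
\end{abstract}

\centerline{\bf\small Keywords}
\begin{quote}\small
Compressed sensing; universal coding; Occam's razor; no free lunch;
phase transitions.
\end{quote}

\tableofcontents

\section{Introduction}

In noisy compressed sensing a signal $x\in\R^N$ is to be estimated from
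$y=Ax+z$, where $A$ is a known Gaussian $M\times N$ matrix and $z$ is
Gaussian noise. If the source of $x$ is known then the posterior mean is
optimal, and its mean squared error is the Bayes risk. If the source is
unknown then Occam's razor suggests choosing the candidate that gives the
shortest description of the data. Baron and Duarte \cite{BD11} call this
universal MAP estimation.

Zhu, Baron and Duarte \cite[Conjecture 1]{ZBD15} conjectured that ignorance
of the source costs at most a factor of two. Precisely, suppose that the
source is stationary and ergodic with a density of bounded support, that
$M/N$ has a positive limit, and that $\epsilon>0$. Then for large $N$ the
mean squared error per coordinate should be below twice the Bayes risk plus
$\epsilon$. They expect the same when description length is measured by
empirical entropy, as it is in their algorithm
\cite[Section IV-B]{ZBD15}. The conjecture is repeated in
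\cite[Conjecture 5.1]{Zhu17}. Besides experiments, two kinds of earlier
result support it.
\begin{enumerate}
\item For denoising, where $A$ is the identity, Donoho \cite{Don02} found
the factor two for the estimator of least Kolmogorov complexity. Weissman
and Ordentlich \cite{WO05} obtained related results for good lossy codes.
These arguments rely on the residual being a sum over coordinates of the
signal.
\item For random $A$, estimators of least complexity or least empirical
entropy recover the signal once there are enough measurements, and are
stable under noise \cite{DKM06,JMB14,JP17}. These bounds do not compare the
error with the Bayes risk at a given sampling rate and noise level.
\end{enumerate}

Our starting point is an argument from supervised learning. Lattimore and
Hutter \cite{LH11} bound the error of the simplest consistent classifier by
showing that many errors would give a short description of the random
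training set. We apply this to the rows of $A$ and their measurements. If
the simplest explanation and the true signal were at different distances
from a reference estimate built on the early rows, then the remaining rows
could be compressed.

The difficulty is that explanations here have length proportional to $N$,
so the argument works only if the code wastes $o(N)$ nats. A compressor such
as Lempel--Ziv is guaranteed to exploit only patterns of bounded length,
whereas each measurement involves the whole signal. Our main technical
result, Proposition \ref{prop-slack}, is that patterns of bounded length are
nevertheless enough.

Section 2 sets up the problem and defines the critical sampling rates.
Section 3 disproves the conjecture at a critical rate. Section 4 proves it,
with equality, at every other rate. Some supporting proofs are in the
appendix.

\section{Preliminaries}

\paradot{Notation}
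Logarithms are natural. We write $H$ for entropy, $H(\theta)$ for the binary
entropy function, $h$ for differential entropy and $\KL$ for relative
entropy. The Euclidean norm is $|v|$, and $\|v\|^2:=|v|^2/N$ for $v\in\R^N$.
Matrices have operator norm $|\cdot|_\op$ and Frobenius norm $|\cdot|_F$.
Constants $C$ may change from line to line and never depend on $N$.

\paradot{Compressed sensing}
A \emph{source} is a stationary process with values in $[-1,1]$. Other
bounded sources are handled by rescaling. The signal $x$ consists of the
first $N$ letters of the source.

\begin{definition}[Measurements]
Let $a_j\sim\No(0,\mathrm{Id}/N)$ in $\R^N$ and $z_j\sim\No(0,\sigma^2)$ be
independent of each other and of $x$. Put $y_j:=a_j\cdot x+z_j$, and let
$D_s$ be the first $s$ pairs $(a_j,y_j)$. The data are $D_M=(A,y)$. Limits
are taken as $N\to\infty$, with $M=M(N)$ and $\sigma=\sigma(N)$ satisfying
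\[
M/N\to\delta\in(0,\infty),\qquad \sigma\to\sigma_*\in(0,\infty).
\]
\end{definition}

In \cite{ZBD15} the matrix entries have variance $1/M$ and the noise has a
fixed variance $\sigma_0^2$. After rescaling $y$, this is the case
$\sigma^2=\sigma_0^2M/N$.

\begin{definition}[Risk]
An \emph{estimator} assigns a vector $\hat x\in\R^N$ to the data, measurably,
for each $N$ and $M$. Its risk is $R(\hat x):=\E\|x-\hat x\|^2$. Put
$m_s:=\E[x\mid D_s]$ and $e(s):=\E\|x-m_s\|^2$. The \emph{Bayes risk} is
$e(M)$.
\end{definition}

\paradot{Information}
Define
\[
I(s):=I(x;D_s),\qquad J(s):=I(s+1)-I(s),\qquad
\En(w):=\frac{|y-Aw|^2}{2\sigma^2}.
\]
The four lemmas of this section are proved in the appendix. The first two do
not need stationarity.

\begin{lemma}[Comparison]\label{lem-compare}
Let $x,\tilde x$ be bounded random vectors, jointly independent of $(A,z)$.
\begin{enumerate}
\item[(a)] If $x$ has law $P$ and $Q$ is any probability measure on $\R^N$,
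then
\[
0\le\E\Big[-\log\int e^{-\En}\,dQ\Big]-I(M)-\frac M2\le\KL(P\|Q).
\]
\item[(b)] If $d^2=\E\|x-\tilde x\|^2$ and $\tilde I$ is the information for
the signal $\tilde x$, then
$|I(M)-\tilde I(M)|\le M\big(d/\sigma+d^2/(2\sigma^2)\big)$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Increments]\label{lem-incr}
For any random $x\in[-1,1]^N$ the sequence $J$ is nonincreasing and
$J(s)\le\frac12\log(1+e(s)/\sigma^2)$. With $e(\infty):=J(\infty):=0$,
\[
e(s)-e(s')\le10(1+\sigma^2)\sqrt{J(s)-J(s')}\qquad(s<s'\le\infty).
\]
\end{lemma}

\begin{lemma}[Information rate]\label{lem-rate}
For each source and each $\sigma_*$ there is a concave function $\iota$ such
that $I(M)/N\to\iota(\delta)$ whenever $M/N\to\delta$ and
$\sigma\to\sigma_*$. Its right and left derivatives satisfy
\[
\iota'_+(\delta)\le\liminf J(M)\le\limsup J(M)\le\iota'_-(\delta).
\]
\end{lemma}

\begin{definition}[Critical rate]
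The rate $\delta$ is \emph{critical} if $\iota'_-(\delta)>\iota'_+(\delta)$.
\end{definition}

A critical rate is what statistical physics calls a first-order phase
transition. By concavity there are at most countably many for each source
and noise level.

\paradot{Pinning}
Let $\Lambda\subset[-1,1]$ be finite. For a law $\mu$ on $\Lambda^N$ with
marginals $\mu_i$ and $\mu_{ij}$, put
\[
\dep(\mu):=N^{-2}\sum_{i,j}\|\mu_{ij}-\mu_i\otimes\mu_j\|_1 .
\]
The $(i,j)$ covariance is bounded in absolute value both by $1$ and by the
$(i,j)$ term of this sum. Hence
\begin{equation}\label{eq-cov}
|\Cov\mu|_F^2\le N^2\dep(\mu).
\end{equation}
Let $T:=\lceil\sqrt N\rceil$. A \emph{pinning set} $S$ consists of $t$
independent uniform positions in $\{1,\dots,N\}$, where $t$ is uniform on
$\{0,\dots,T-1\}$. The next fact is due to Montanari \cite{Mon08} and to
Raghavendra and Tan \cite{RT12}.

\begin{lemma}[Pinning]\label{lem-pin}
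If $w\sim\mu$ and $S$ is an independent pinning set, then
$\E\dep\big(\mu(\cdot\mid w_S)\big)\le\sqrt{2\log|\Lambda|/T}$.
\end{lemma}

\section{No Free Lunch at a Phase Transition}

The following theorem disproves the conjecture, whichever compressor is used
to define the estimator.

\begin{theorem}[No free lunch]\label{thm-nfl}
For every $K\ge1$ there are $\sigma_0,\delta>0$ and a sequence $M(N)$ with
$M/N\to\delta$ such that the following holds with $\sigma^2=\sigma_0^2M/N$.
For every estimator $\hat x$ there is an ergodic source, all of whose
finite-dimensional laws have densities, for which
\[
\limsup_{N\to\infty}\big[R(\hat x)-K\,e(M)\big]\ge\frac1{10}.
\]
\end{theorem}

The source will contain hidden periodic patterns at infinitely many scales.
Each pattern carries very little information, but enough to move an
estimator that knows it across a phase transition. Hiding structure at many
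scales is a familiar way to defeat universal codes \cite{Shi93}. To produce
the transition we use a published formula. For a law $P$ on $\R$, let
$I_P(\gamma):=I(X;\sqrt\gamma X+Z)$ with independent $X\sim P$ and
$Z\sim\No(0,1)$. Let $\varphi(u):=\log u+1/u-1$.

\begin{theorem}[Replica formula {\cite[Theorem 3]{BM19}, \cite{BKM19}}]
\label{thm-rs}
If the source is i.i.d.\ with law $P$, then
\[
\iota(\delta)=\min_{0<\gamma\le\delta/\sigma_*^2}
\Big\{I_P(\gamma)+\frac\delta2\,
\varphi\Big(\frac{\delta}{\sigma_*^2\gamma}\Big)\Big\}.
\]
\end{theorem}

Discrete $P$ is treated in \cite{BM19} and general $P$ in \cite{BKM19}. For
bounded $P$ the formula also follows from the discrete case by rounding.
Indeed, the proof of Lemma \ref{lem-compare}(b) applies to the scalar channel
and gives
\begin{equation}\label{eq-scalar}
|I_P(\gamma)-I_{\tilde P}(\gamma)|\le d\sqrt\gamma+d^2\gamma/2
\end{equation}
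when $P$ and $\tilde P$ can be coupled within distance $d$.

Allowing all $\gamma>0$ in Theorem \ref{thm-rs} does not change the
minimisers. Write $u:=\delta/(\sigma_*^2\gamma)$. At fixed $\gamma$ and
$\sigma_*$, the expression in braces has $\delta$-derivative $\frac12\log u$.
The envelope theorem therefore gives
\begin{equation}\label{eq-envelope}
\text{each of $\iota'_+(\delta)$ and $\iota'_-(\delta)$ equals
$\tfrac12\log u$ at some minimiser.}
\end{equation}

Let $P_\theta$ be the law of a uniform point of $[1-\rho,1]$ whose sign is
reversed with probability $\theta$. The width $\rho$ is chosen in the next
lemma.

\begin{lemma}\label{lem-phases}
For every $\alpha\in(0,1)$ there are $\sigma_0,\rho\in(0,1)$, numbers
$\frac12>\theta_1>\theta_2>\dots>\frac14$, and rates $\delta_j\in(0,1)$ with
a positive limit, such that the following hold for each $j$ when
$M=\lfloor\delta_jN\rfloor$ and $\sigma^2=\sigma_0^2M/N$.
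\begin{enumerate}
\item[(a)] The i.i.d.\ source $P_{\theta_j}$ has $\liminf e(M)>1/5$.
\item[(b)] The i.i.d.\ source $P_{\theta_{j+1}}$ has
$\iota'_-(\delta_j)\le\alpha/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\sigma_0^2=e^{-\lambda}$ and $\delta=2\kappa/\lambda$, where $\lambda$
is large and $\kappa\in[\frac12,\frac34]$. Let $\theta\in[\frac14,\frac12]$.
Then $\sigma_*^2=\delta e^{-\lambda}$, and the function to be minimised is
\[
\Psi(\gamma)=I_{P_\theta}(\gamma)+\frac\kappa\lambda\varphi(e^\lambda/\gamma),
\qquad0<\gamma\le e^\lambda .
\]
Call $\gamma\le4/\lambda$ the \emph{bad} range and
$\gamma\ge e^\lambda/(1+\alpha)$ the \emph{good} range.

First take $\rho=0$. The derivative of $I_{P_\theta}$ is half the scalar
Bayes risk \cite{GSV05}. It is jointly continuous in $(\theta,\gamma)$ and
equals $2\theta(1-\theta)\ge3/8$ at zero. So it is at least $1/4$ on an
interval $[0,\gamma_1]$ independent of $\theta$. Guessing the input by the
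sign of the output and applying Fano's inequality gives
$H(\theta)-2e^{-\gamma/4}\le I_{P_\theta}(\gamma)\le H(\theta)$. The following
hold for large $\lambda$, uniformly in $\kappa$ and $\theta$, where $o(1)$
refers to $\lambda\to\infty$.
\begin{enumerate}
\item On $[4/\lambda,\gamma_1]$ we have
$\Psi'(\gamma)\ge\frac14-\kappa/(\lambda\gamma)>0$.
\item On $[\gamma_1,\lambda]$ we have $\Psi\ge\gamma_1/4+\kappa-o(1)$, while
$\Psi(1/\lambda)=\kappa+o(1)$.
\item On $[\lambda,e^\lambda/(1+\alpha)]$ we have
$\Psi\ge H(\theta)-2e^{-\lambda/4}+\varphi(1+\alpha)/(2\lambda)
>H(\theta)\ge\Psi(e^\lambda)$.
\end{enumerate}
Thus $[4/\lambda,e^\lambda/(1+\alpha)]$ contains no minimiser. On the bad
range $\Psi\ge\kappa$, so the minimum there is $\kappa+o(1)$. The minimum on
the good range is $H(\theta)+o(1)$. Define
\[
\Gamma(\kappa,\theta):=\min_{\rm good}\Psi-\min_{\rm bad}\Psi .
\]
Fix a large $\lambda$. By \eqref{eq-scalar} and compactness we can then fix
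$\rho>0$ so small that all minimisers still lie in the two ranges and
$|\Gamma(\kappa,\theta)-(H(\theta)-\kappa)|<0.02$.

The function $\Gamma$ is continuous. It is strictly decreasing in $\kappa$,
because the least value of $\varphi(e^\lambda/\gamma)$ on the bad range
exceeds its greatest value on the good range. Since
$H(\frac14)=0.562\ldots$ and $H(\frac12)=0.693\ldots$, there is a unique
zero $\kappa^*(\theta)\in(\frac12,\frac34)$. It is continuous in $\theta$,
and $\kappa^*(\frac14)<\kappa^*(\frac12)$.

Choose a strictly decreasing sequence strictly between these two values. Let
$\theta_j$ be the least $\theta$ at which $\kappa^*$ equals its $j$th term.
By the intermediate value theorem the $\theta_j$ strictly decrease. Choose
$\kappa_j\in(\kappa^*(\theta_{j+1}),\kappa^*(\theta_j))$ and put
$\delta_j:=2\kappa_j/\lambda$.

At $(\kappa_j,\theta_j)$ every minimiser is bad, so
$\sigma_*^2u=\delta_j/\gamma\ge1/4$. By \eqref{eq-envelope} and Lemmas
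\ref{lem-incr} and \ref{lem-rate}, $\liminf e(M)\ge1/4-\sigma_*^2>1/5$. At
$(\kappa_j,\theta_{j+1})$ every minimiser is good, so $u\le1+\alpha$, and
\eqref{eq-envelope} gives (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-nfl}]
Apply Lemma \ref{lem-phases} with $\alpha:=(200K)^{-2}$. Let
$\theta_\infty:=\lim\theta_j$ and $\delta:=\lim\delta_j$. Define
$\eta_j\in(0,\frac12)$ by
\[
1-2\theta_j=(1-2\eta_j)(1-2\theta_{j+1}).
\]
The product of the numbers $1-2\eta_j$ is positive, so $\sum_j\eta_j<\infty$.
Let $N_1<N_2<\cdots$ be primes, to be chosen below. Set
$M(N_j):=\lfloor\delta_jN_j\rfloor$, and $M(N):=\lceil\delta N\rceil$ for all
other $N$.

\emph{The source.} Draw patterns $c_j:\Z/N_j\Z\to\{\pm1\}$ whose values are
independent and equal $-1$ with probability $\eta_j$. Independently draw
uniform phases $\phi_j\in\Z/N_j\Z$ and i.i.d.\ variables
$U_i\sim P_{\theta_\infty}$. Put
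\[
X_i:=U_i\prod_{j\ge1}c_j(i+\phi_j).
\]
By Borel--Cantelli each product has almost surely only finitely many factors
$-1$. So for almost every fixed $c=(c_j)$ this defines a source, whose
randomness comes from the phases and the $U_i$. Its finite-dimensional laws
have densities. Adding $1$ to every phase is an ergodic rotation, since the
$N_j$ are distinct primes. The source is a factor of the product of this
rotation with an i.i.d.\ process, and so is ergodic.

Take $N=N_j$ and regard $c$ as random. At every level $l\ge j$ the positions
$1,\dots,N$ are distinct modulo $N_l$. These levels therefore contribute
independent signs to the coordinates of $x$. Note also that known signs can
be absorbed into the columns of $A$ without changing its law.

\emph{The estimator.} Clip $\hat x$ to $[-1,1]^N$, which does not increase
its risk. Given the patterns and phases of the levels below $j$, the signal
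is i.i.d.\ $P_{\theta_j}$ up to known signs. By Lemma \ref{lem-phases}(a), if
$N_j$ is large then
\begin{equation}\label{eq-bad}
\E_cR(\hat x)\ge1/5 .
\end{equation}

\emph{The Bayes risk.} Given the patterns and phases of the levels up to
$j$, the signal is i.i.d.\ $P_{\theta_{j+1}}$ up to known signs. These
phases have entropy at most $j\log N$. Hence
$\bar I(s):=I(x;D_s\mid c_1,\dots,c_j)$ is within $j\log N$ of the
information for that i.i.d.\ source. The function $\bar I$ is concave.
Bounding its increment at $M$ by the slopes of chords to the left, Lemma
\ref{lem-phases}(b) gives $\bar I(M+1)-\bar I(M)\le\alpha$ for large $N_j$.
Apply Lemma \ref{lem-incr} with $s'=\infty$, conditionally on
$c_1,\dots,c_j$, and then Jensen's inequality. Knowing the remaining patterns
can only reduce the average Bayes risk, and $\sigma\le1$, so
\begin{equation}\label{eq-good}
\E_c\,e(M)\le20\sqrt\alpha=\frac1{10K}.
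\end{equation}

The size of $N_j$ required in \eqref{eq-bad} and \eqref{eq-good} does not
depend on the later primes, so the primes can be chosen recursively. At
length $N_j$ the quantity $R(\hat x)-Ke(M)$ is a function of $c$ that is at
most $4$ and has mean at least $1/10$. By the reverse Fatou lemma its upper
limit in $j$ has mean at least $1/10$. The upper limit is therefore at least
$1/10$ for a set of $c$ of positive probability.
\end{proof}

\section{Compression-based Recovery}

We now show that critical rates are the only obstruction. All we ask of a
compressor is that it compete with every fixed block code. For a block
length $k$, write $n:=\lfloor N/k\rfloor$ and let $v_{[1]},\dots,v_{[n]}$ be
the consecutive blocks of a vector $v$.

\begin{definition}[Universal code]\label{def-code}
Functions $\ell=\ell_N:\R^N\to[0,\infty]$, each finite on a countable set,
form a \emph{universal code} if the following hold.
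\begin{enumerate}
\item $Z_\ell:=\sum_we^{-\ell(w)}\le e^{o(N)}$.
\item For every finite $\Lambda\subset[-1,1]$, every $k$ and every strictly
positive law $Q$ on $\Lambda^k$, there are $\epsilon_N\to0$ such that each
$v\in\Lambda^N$ has a $w$ with
\[
\|w-v\|\le\epsilon_N,\qquad
\ell(w)\le-\sum_{b=1}^n\log Q(v_{[b]})+\epsilon_NN .
\]
\end{enumerate}
The \emph{universal MAP estimator} is
$\hat x_\ell:=\argmin_w\{\ell(w)+\En(w)\}$.
\end{definition}

The minimum is attained because $\ell$ has finite sublevel sets. Ties are
broken in a fixed order.

\begin{example}\label{ex-codes}
As in \cite{ZBD15}, restrict the letters of $w$ to the grid $\mathcal R$ of
multiples of $1/\lceil\log N\rceil$ in an interval that contains $[-1,1]$ and
has length $O(\log N)$. The following are universal codes, as is checked in
the appendix.
\begin{enumerate}
\item $N$ times the conditional empirical entropy of order $q$, where
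$q\to\infty$ slowly enough that $|\mathcal R|^{q+1}\log N=o(N)$. This gives
the objective in \cite[eq.~(11)]{ZBD15}.
\item The length in nats of the Lempel--Ziv (LZ78) encoding \cite{ZL78}.
\end{enumerate}
Any prefix code that is at most $o(N)$ longer than one of these is also
universal, for instance prefix Kolmogorov complexity.
\end{example}

\begin{theorem}\label{thm-main}
For every source, every universal code and all $\delta,\sigma_*>0$,
\[
\limsup_{N\to\infty}\big|R(\hat x_\ell)-2e(M)\big|
\le13\sqrt{1+\sigma_*^2}\,\big(\iota'_-(\delta)-\iota'_+(\delta)\big)^{1/4}.
\]
In particular, $R(\hat x_\ell)=2e(M)+o(1)$ unless $\delta$ is critical.
\end{theorem}

We comment on the statement first.
\begin{enumerate}
\item The exceptional rates depend on the source and the noise, but not on
the code. By Fubini's theorem the conclusion holds for almost every pair
$(\delta,\sigma_0)$ in the normalisation of \cite{ZBD15}.
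\item The bound is two-sided. At a non-critical rate, no universal code does
asymptotically better than Lempel--Ziv.
\item The source need not be ergodic or have a density.
\item The rate in Theorem \ref{thm-nfl} must be critical for any source that
defeats $\hat x_\ell$ there with $K\ge2$.
\end{enumerate}

\paradot{Explanations without slack}
The proof needs an explanation of the data whose total length matches their
entropy.

\begin{proposition}\label{prop-slack}
For every source and universal code,
\[
\E\big[\ell(\hat x_\ell)+\En(\hat x_\ell)\big]\le I(M)+M/2+o(N).
\]
\end{proposition}

Coding with the true law of the source does not achieve this. For fair signs
it gives every candidate length $N\log2$, which is far above $I(M)+M/2$ when
$\delta$ is small. The waste is the entropy of the posterior. We therefore
look for a block prior that is almost as good for coding, but whose
posteriors have almost no entropy.

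A \emph{tilt} of a law $Q$ on $\Lambda^k$ is a law proportional to
$Q(u)e^{g(u)}$, where
\[
g(u)=f\cdot u+\psi(|u-v|^2)
\]
for some $f\in\R^k$, $v\in\Lambda^k$ and arbitrary real function $\psi$. The
next lemma lists the blocks in random order and weights them by position, as
is done in channel simulation \cite{LE18}. It is a finite analogue of the
principle that many descriptions imply a shorter one \cite{VV10}.

\begin{lemma}\label{lem-sharp}
Fix a finite $\Lambda$ and $\eta>0$. For all large $k$ and every law $P$ on
$\Lambda^k$, there is a strictly positive law $Q$ such that
$\KL(P\|Q)\le\eta k$ and every tilt of $Q$ has entropy at most $\eta k$.
\end{lemma}

\begin{proof}
Call a level set of $u\mapsto|u-v|^2$ in $\Lambda^k$ a \emph{shell} around
$v$. Each $v\in\Lambda^k$ has at most $(k+1)^{|\Lambda|^2}$ shells. Let
$\mathcal B$ be the family of nonempty intersections of a shell with a set
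$\{u:f\cdot u\ge t\}$. It contains all singletons. Halfspaces have VC
dimension $k+1$, so Sauer's lemma gives $|\mathcal B|\le e^{O(k^2)}$.

Let $P'$ be the average of $P$ and the uniform law, and draw $U_1,U_2,\dots$
independently from $P'$. Let $\nu(B)$ be the first $i$ with $U_i\in B$, and
write $\nu(u):=\nu(\{u\})$. For given $B$ and integer $t$, each of the bounds
\[
\nu(B)\le2k^3/P'(B),\qquad\#\{i\le t:U_i\in B\}\le2tP'(B)+k^3
\]
fails with probability at most $e^{-k^3}$, the second by Chernoff's bound.
For large $k$ we may thus fix a sequence for which they hold for all
$B\in\mathcal B$ and all $t\le t_0:=4k^3|\Lambda|^k$. Then $\nu(u)\le t_0$
for every $u$, and
\begin{equation}\label{eq-count}
\#\{u\in B:\nu(u)\le t\}\le5k^3t/\nu(B)\qquad(B\in\mathcal B,\ t\ge1).
\end{equation}
Here we used that the left side vanishes for $t<\nu(B)$ and is constant for
$t\ge t_0$.

Fix $\beta>1$ with $(\beta-1)\log|\Lambda|\le\eta/2$, and let
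$Q(u)\propto\nu(u)^{-\beta}$. Since $\nu$ is injective, the normalising sum
is at most $\sum_ii^{-\beta}$. Since $\nu(u)\le4k^3/P(u)$,
\[
\KL(P\|Q)\le(\beta-1)H(P)+O(\log k)\le\eta k .
\]

Consider a tilt with weights $W(u):=\nu(u)^{-\beta}e^{g(u)}$, and shift
$\psi$ so that $\max W=1$. Fix $\tau\in(0,1]$, a shell around $v$, and an
integer $0\le j\le\log_2t_0$. The points of the shell with $W(u)\ge\tau$ and
$2^j\le\nu(u)<2^{j+1}$ lie in
\[
B:=\{u\text{ in the shell}:e^{g(u)}\ge\tau2^{j\beta}\}.
\]
If $B$ is nonempty then $B\in\mathcal B$. Its earliest point has weight at
most $1$, so $\nu(B)\ge2^j\tau^{1/\beta}$. By \eqref{eq-count} there are at
most $10k^3\tau^{-1/\beta}$ such points.

Summing over shells and $j$ gives
$\#\{u:W(u)\ge\tau\}\le L\tau^{-1/\beta}$, where $L=k^{O(1)}$ does not depend
on the tilt. So the $r$th largest probability of the tilt satisfies
$p_r\le(L/r)^\beta$. For fixed $a\in(1/\beta,1)$, Shannon entropy is at most
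R\'enyi entropy of order $a$, which is
\[
\frac1{1-a}\log\sum_rp_r^a
\le\frac1{1-a}\log\Big(L^{a\beta}\sum_rr^{-a\beta}\Big)=O(\log k).
\qedhere
\]
\end{proof}

Next we show that a dense Gaussian matrix acts on each block as a tilt, once
a few coordinates are revealed. The method is a cavity computation
\cite{Tal11} combined with pinning, as in \cite{CP19}. Assume $0\in\Lambda$,
and view $Q^{\otimes n}$ as a law on $\Lambda^N$ by setting the last $N-nk$
coordinates to zero.

\begin{lemma}\label{lem-cavity}
Fix $k$ and a strictly positive law $Q$ on $\Lambda^k$ whose tilts all have
entropy at most $\eta k$. Let the signal $x$ be a fixed point in the support
of $Q^{\otimes n}$, and let $G(w)\propto Q^{\otimes n}(w)e^{-\En(w)}$. Then
$\E H(G)\le\eta N+o(N)$, uniformly in $x$.
\end{lemma}

\begin{proof}
Let $S$ be an independent pinning set. For fixed $A,z,S$ and $w\sim G$,
\[
H(G)\le T\log|\Lambda|+\sum_{b=1}^nH(w_{[b]}\mid w_S).
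\]
It suffices to show $\E H(w_{[b]}\mid w_S)\le\eta k+o(1)$. All estimates
below are uniform in $b$ and $x$.

Let $A_b$ consist of the columns of $A$ in block $b$, and $A_{-b}$ of the
other columns. If $w_{[b]}=u$ then $y-Aw=r+\xi_u$, where
\[
r:=z+\sum_{b'\ne b}A_{b'}(x_{[b']}-w_{[b']}),\qquad
\xi_u:=A_b(x_{[b]}-u).
\]
Note that $\xi_u\sim\No(0,t_u\mathrm{Id}/N)$ with $t_u:=|x_{[b]}-u|^2\le4k$.
We work on the event that $S$ misses block $b$, $|A_{-b}|_\op\le C$ and
$|z|^2\le CN$. This event is independent of $A_b$ and has probability
$1-o(1)$ for suitable $C$. On it, $|r|^2\le CN$ for every $w$.

The law $G':=G(\cdot\mid w_{[b]}=x_{[b]})$ does not depend on $A_b$. Let
$\langle\cdot\rangle$ denote expectation under $G'(\cdot\mid w_S=\omega)$,
and put
\[
Y_u(\omega):=Q(u)\,e^{-|\xi_u|^2/(2\sigma^2)}
\big\langle e^{-\xi_u\cdot r/\sigma^2}\big\rangle .
\]
Expanding $|r+\xi_u|^2$ gives
\begin{equation}\label{eq-cavity}
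G(w_{[b]}=u,\ w_S=\omega)=G'(w_S=\omega)\,Y_u(\omega)/Z .
\end{equation}
The normaliser satisfies $Z\ge Q(x_{[b]})$, because
$Y_{x_{[b]}}(\omega)=Q(x_{[b]})$ for every $\omega$.

Suppose first that $\omega$ is drawn from $G'$, and so is independent of
$A_b$. Put $r_0:=r-\langle r\rangle$ and
$V_u:=\langle e^{-\xi_u\cdot r_0/\sigma^2}\rangle$. The mean of $V_u$ over
$A_b$ is $p(t_u)$, where
\[
p(t):=\big\langle e^{t|r_0|^2/(2N\sigma^4)}\big\rangle\ge1 .
\]
With $r_0'$ an independent copy of $r_0$, its variance over $A_b$ is
\begin{align*}
&\Big\langle e^{t_u(|r_0|^2+|r_0'|^2)/(2N\sigma^4)}
\big(e^{t_u\,r_0\cdot r_0'/(N\sigma^4)}-1\big)\Big\rangle
\le\frac CN\big\langle(r_0\cdot r_0')^2\big\rangle^{1/2}\\
&\qquad=\frac CN|\Cov r|_F
\le C\sqrt{\dep\big(G'(\cdot\mid w_S=\omega)\big)} .
\end{align*}
The last step uses $|A_{-b}|_\op\le C$ and \eqref{eq-cov}. Lemma
\ref{lem-pin}, applied to $G'$, shows that $V_u/p(t_u)\to1$ in probability.
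Also $|\xi_u|^2-t_uM/N\to0$ in probability. The number of $u$ is fixed, so
simultaneously for all $u$,
\[
Y_u=Q(u)\exp\big(f\cdot u+\psi(t_u)+o(1)\big)\quad\text{in probability,}
\]
where $f:=A_b^\top\langle r\rangle/\sigma^2$ and
$\psi(t):=\log p(t)-tM/(2N\sigma^2)-f\cdot x_{[b]}$. By \eqref{eq-cavity},
the total variation distance from $G(w_{[b]}=\cdot\mid w_S=\omega)$ to the
set of tilts of $Q$ tends to zero in probability.

We need this when $\omega$ is drawn from $G$. By \eqref{eq-cavity} that
change of law has density $\sum_uY_u/Z$. The density is bounded in $L^2$,
since $Z\ge\min Q$ and the mean of $Y_u^2$ over $A_b$ is at most
$\langle e^{2t_u|r|^2/(N\sigma^4)}\rangle\le C$. By Cauchy--Schwarz,
convergence in probability is preserved. Entropy is bounded and uniformly
continuous on the laws on $\Lambda^k$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop-slack}]
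Fix $\eta\in(0,1)$. Constants $C$ in this proof do not depend on $\eta$.
Round each letter of the source, with error at most $\eta$, to a finite set
$\Lambda\ni0$. The rounded process is stationary. Let $P_k$ be the law of $k$
consecutive letters and $H_k$ its entropy. By subadditivity $H_k/k$ converges
to its infimum. Fix $k$ so large that $H_k/k$ is within $\eta$ of the infimum
and Lemma \ref{lem-sharp} provides a law $Q$ for $P_k$.

Let $\tilde x$ be the rounded signal with its last $N-nk$ coordinates set to
zero, and let $\tilde P$ be its law. Define $\tilde\En$ using
$\tilde y:=A\tilde x+z$. Then
\[
\KL(\tilde P\|Q^{\otimes n})=nH_k-H_{nk}+n\KL(P_k\|Q)\le2\eta N .
\]
Let $v$ minimise $F(v):=-\log Q^{\otimes n}(v)+\tilde\En(v)$, and let
$G\propto e^{-F}$. The minimum of $F$ is at most its mean under $G$, which is
$-\log\sum_we^{-F(w)}+H(G)$. Lemma \ref{lem-compare}(a), and Lemma
\ref{lem-cavity} applied conditionally on $\tilde x$, give
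\[
\E F(v)\le\tilde I(M)+M/2+3\eta N+o(N)\le I(M)+M/2+C\eta N+o(N).
\]
The second inequality is Lemma \ref{lem-compare}(b). As $I(M)\le MJ(0)$, it
follows that $\E\tilde\En(v)\le CN$ for large $N$.

Let $w$ be the vector that Definition \ref{def-code} assigns to $v$. Then
$\ell(w)\le-\log Q^{\otimes n}(v)+o(N)$. The residuals $y-Aw$ and
$\tilde y-Av$ differ in norm by at most
$|A(x-\tilde x)|+|A|_\op|w-v|$. This has $L^2$ norm at most
$(\eta+o(1))\sqrt M$, because $\E|A|_\op^2\le C$. By Minkowski's inequality,
$\E\En(w)\le\E\tilde\En(v)+C\eta N+o(N)$. Therefore
\[
\E\big[\ell(\hat x_\ell)+\En(\hat x_\ell)\big]\le\E\big[\ell(w)+\En(w)\big]
\le I(M)+M/2+C\eta N+o(N),
\]
and $\eta$ was arbitrary.
\end{proof}

\paradot{Compressing the measurements}
We can now run the argument of \cite{LH11}, with relative entropy in the role
of randomness deficiency.

\begin{proof}[Proof of Theorem \ref{thm-main}]
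Write $\hat x:=\hat x_\ell$ and $\hat F:=\ell(\hat x)+\En(\hat x)$.

\emph{Step 1: a moment bound.} Given $x$, the entries of $y-Aw$ are
independent $\No(0,\sigma^2+\|x-w\|^2)$ for each fixed $w$. Hence
$\E[e^{-\En(w)}\mid x]=(2+\|x-w\|^2/\sigma^2)^{-M/2}$. Bounding one term by
the sum over all $w$ shows that
\[
\Xi:=e^{-\hat F}\big(2+\|x-\hat x\|^2/\sigma^2\big)^{M/2}
\quad\text{has}\quad\E\,\Xi\le Z_\ell .
\]
Definition \ref{def-code} with $\Lambda=\{0\}$ gives a fixed $w_0$ with
$\|w_0\|=o(1)$ and $\ell(w_0)=o(N)$. So $\hat F\le o(N)+\En(w_0)$, and
$\En(w_0)$ is at most a constant times a $\chi^2_M$ variable. Thus
$\E e^{8\hat F/M}\le C$ for large $N$. By Cauchy--Schwarz and Jensen,
\begin{equation}\label{eq-moment}
\E\big(2+\|x-\hat x\|^2/\sigma^2\big)^2
=\E\big[\Xi^{4/M}e^{4\hat F/M}\big]
\le Z_\ell^{4/M}\big(\E e^{8\hat F/M}\big)^{1/2}\le C .
\end{equation}

\emph{Step 2: the data are incompressible given $\hat x$.} Let $\mathbf P$ be
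the law of $(\hat x,A,y)$. Let $\mathbf Q$ be the law of $(w,A,Aw+z)$, where
$w$ has law $e^{-\ell}/Z_\ell$ and is independent of $(A,z)$. Since
$h(y\mid A)=I(M)+\frac M2\log(2\pi e\sigma^2)$, Proposition
\ref{prop-slack} gives
\[
\KL(\mathbf P\|\mathbf Q)=\E\hat F+\log Z_\ell-I(M)-M/2=o(N).
\]
For any event $B$, data processing gives
$\mathbf P(B)\log(1/\mathbf Q(B))\le\KL(\mathbf P\|\mathbf Q)+\log2$.
Consequently, for any fixed $c>0$,
\begin{equation}\label{eq-transfer}
\mathbf Q(B_N)\le2e^{-cN}\quad\Longrightarrow\quad\mathbf P(B_N)\to0 .
\end{equation}

\emph{Step 3: a test on the last rows.} Fix $\epsilon\in(0,\delta)$, and put
$t:=\lceil\epsilon N\rceil$ and $s:=M-t$. Regard $m_s$ as the fixed function
of the first $s$ pairs given by Bayes' formula for the true source. Define
\[
V:=\frac1t\sum_{j=s+1}^M(y_j-a_j\cdot m_s)^2 .
\]
Under $\mathbf Q$, given $w$ and the first $s$ pairs, these $t$ residuals are
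independent $\No(0,\sigma^2+\|w-m_s\|^2)$. So the ratio
$V/(\sigma^2+\|w-m_s\|^2)$ has the law of $\chi^2_t/t$. Any fixed deviation
of it from $1$ has probability at most $2e^{-cN}$ for some $c>0$. By
\eqref{eq-transfer}, for the actual data,
\[
\frac V{\sigma^2+\|\hat x-m_s\|^2}\to1\quad\text{in probability.}
\]
The same holds with $x$ in place of $\hat x$, since $x$ did generate the
data. As $\|x-m_s\|\le2$, we conclude that
$\|\hat x-m_s\|^2-\|x-m_s\|^2\to0$ in probability. By \eqref{eq-moment} this
difference is uniformly integrable, so
\begin{equation}\label{eq-same}
\E\|\hat x-m_s\|^2=e(s)+o(1).
\end{equation}

\emph{Step 4: the factor two.} Both $\hat x$ and $m_s$ are functions of the
data, so orthogonality gives
\[
R(\hat x)=e(M)+\E\|\hat x-m_M\|^2,\qquad
\Delta:=\E\|m_M-m_s\|^2=e(s)-e(M).
\]
By \eqref{eq-same} and the triangle inequality in $L^2$, the square root of
$\E\|\hat x-m_M\|^2$ is within $\sqrt\Delta+o(1)$ of $\sqrt{e(s)}$. Since
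$\Delta\le e(s)\le1$,
\[
|R(\hat x)-2e(M)|\le2\sqrt{e(s)\Delta}+2\Delta+o(1)\le4\sqrt\Delta+o(1).
\]
Lemmas \ref{lem-incr} and \ref{lem-rate} give
\[
\limsup\Delta\le10(1+\sigma_*^2)
\big(\iota'_-(\delta-\epsilon)-\iota'_+(\delta)\big)^{1/2}.
\]
The left derivative of a concave function is left-continuous. Letting
$\epsilon\to0$ and using $4\sqrt{10}<13$ finishes the proof.
\end{proof}

\section{Discussion}

\paradot{Summary}
The conjecture of Zhu, Baron and Duarte is false as stated, and neither a
different estimator nor a larger constant repairs it (Theorem
\ref{thm-nfl}). Excluding the critical rates does repair it. The factor is
then exactly two for every universal code (Theorem \ref{thm-main}).

The classifier of \cite{LH11} is incomputable, and its authors suggest
practical compressors as a substitute for Kolmogorov complexity. For
stationary signals and Gaussian measurements at a non-critical rate, Theorem
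\ref{thm-main} shows that this substitution loses nothing asymptotically. The
reason is that a universal compressor must compete with the priors of Lemma
\ref{lem-sharp} as well as with the true law of the source.

\paradot{Assumptions}
We used a bounded source, a Gaussian matrix and Gaussian noise of known
variance. Universality is phrased in \cite{ZBD15} through discretised
densities, while Definition \ref{def-code} uses block codes, as is usual in
lossless coding. It covers the Kolmogorov and empirical entropy priors named
there, the latter with the growth condition on $q$ in Example
\ref{ex-codes}. Theorem \ref{thm-nfl} does not depend on either definition.

The counterexample uses a sequence with $M/N\to\delta$, as the conjecture
allows. We do not know whether there is one with $M=\lfloor\delta N\rfloor$
exactly. Theorem \ref{thm-main} concerns the exact minimiser. It gives
neither an efficient algorithm nor a rate of convergence.

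\appendix
\section{Technical proofs}

\begin{proof}[Proof of Lemma \ref{lem-compare}]
Under the prior $Q$, the density of $y$ given $A$ is
$(2\pi\sigma^2)^{-M/2}\int e^{-\En}dQ$. So the middle expression in (a) is
the expected relative entropy between the laws of $y$ given $A$ under $P$ and
under $Q$. Part (a) follows by data processing.

For (b), let $\tilde P$ be the law of $\tilde x$, and let $\mu$ be its
posterior given $A$ and $\tilde y:=A\tilde x+z$. Jensen's inequality gives
\[
-\log\int e^{-\En}d\tilde P\le\KL(\mu\|\tilde P)+\int\En\,d\mu .
\]
The first term has mean $\tilde I(M)$. If $w\sim\mu$ then $(w,A,\tilde y)$
has the law of $(\tilde x,A,\tilde y)$, so $\E|\tilde y-Aw|^2=M\sigma^2$.
Also $\E|y-\tilde y|^2=Md^2$. By Minkowski's inequality the second term has
mean at most $\frac M2(1+d/\sigma)^2$. Combine this with the lower bound in
(a), and then exchange $x$ and $\tilde x$.
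\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-incr}]
Let $(a_*,y_*)$ be a fresh measurement, and let $D_\infty$ include $x$. Then
\[
J(s)=h(y_*\mid a_*,D_s)-\tfrac12\log(2\pi e\sigma^2),
\]
which is nonincreasing in $s$. Since $\E(y_*-a_*\cdot m_s)^2=\sigma^2+e(s)$,
the Gaussian entropy bound gives the upper bound on $J(s)$.

Let $p$ and $p'$ be the densities of $y_*$ given $(a_*,D_s)$ and
$(a_*,D_{s'})$. Put $\mathcal H:=\int(\sqrt p-\sqrt{p'})^2$, so that
$\mathcal H\le\min\{2,\KL(p'\|p)\}$. Then
$\E\mathcal H^2\le2(J(s)-J(s'))$. By Cauchy--Schwarz,
\[
\big(a_*\cdot(m_s-m_{s'})\big)^2=\Big(\int t\,(p-p')\,dt\Big)^2
\le2\mathcal H\int t^2(p+p')\,dt .
\]
The left side has mean $e(s)-e(s')$. The right side has mean at most
$4(\E\mathcal H^2\,\E y_*^4)^{1/2}$. Finally $\E y_*^4\le3(1+\sigma^2)^2$ and
$4\sqrt6<10$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-pin}]
For any positions $i,j_1,\dots,j_T$, the chain rule gives
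\[
\sum_{t<T}I(w_i;w_{j_{t+1}}\mid w_{j_1},\dots,w_{j_t})\le\log|\Lambda| .
\]
Average over independent uniform positions, divide by $T$, and apply the
inequalities of Pinsker and Jensen.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-rate}]
We interpolate between one large system and many small ones, in the manner
of \cite{GT02,KM10}. Each step is evaluated by a conditional central limit
theorem, as in \cite{RP16}.

Observing $x$ with noise $\sigma$ is equivalent to observing
$(\sigma_*/\sigma)x$ with noise $\sigma_*$. By Lemma \ref{lem-compare}(b) we
may therefore assume $\sigma=\sigma_*$. By the same lemma, rounding the
source with error $\eta$ changes $I(M)/N$ by $O(\eta)$. So it suffices to
prove convergence for a finite alphabet $\Lambda$.

For a law $\mu$ on $\Lambda^N$, let $v(\mu)$ be the average variance of a
coordinate. Let $\mathcal I(\mu)$ be the information about $x\sim\mu$ in one
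measurement. We claim that
\begin{equation}\label{eq-clt}
\mathcal I(\mu)\ge\tfrac12\log\big(1+v(\mu)/\sigma^2\big)-o(1)
\quad\text{uniformly as }\dep(\mu)\to0 .
\end{equation}
By compactness it is enough to consider a sequence with $\dep(\mu)\to0$ and
$v(\mu)\to v$. Let $\xi,\xi'$ be independent centred samples from $\mu$. The
variance of $\|\xi\|^2$ is at most $16\dep(\mu)$, and
$\E(\xi\cdot\xi'/N)^2\le\dep(\mu)$ by \eqref{eq-cov}. So $\|\xi\|^2\to v$ and
$\|\xi-\xi'\|^2\to2v$ in probability. The characteristic function $\chi_a$ of
$a\cdot\xi$, given the row $a$, satisfies
\[
\E\chi_a(t)=\E e^{-t^2\|\xi\|^2/2}\to e^{-t^2v/2},\qquad
\E|\chi_a(t)|^2=\E e^{-t^2\|\xi-\xi'\|^2/2}\to e^{-t^2v}.
\]
Thus $\chi_a(t)\to e^{-t^2v/2}$ in probability for every $t$, and the
conditional law of $a\cdot\xi$ converges weakly in probability to $\No(0,v)$
\cite{DF84}. Mutual information is weakly lower semicontinuous, so Fatou's
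lemma gives \eqref{eq-clt}.

Fix $k$ and let $n=\lfloor N/k\rfloor$. A \emph{local} measurement has a row
that is $\No(0,\mathrm{Id}/k)$ on one uniformly chosen block and zero
elsewhere. Let $\Phi(j)$ be the information about $x$ in $j$ ordinary
measurements, $M-j$ local measurements and $(S,x_S)$, where $S$ is a pinning
set. Let $\mu$ be the posterior given $j$ ordinary measurements, $M-j-1$
local ones and $(S,x_S)$. By Lemma \ref{lem-pin}, $\E\dep(\mu)\to0$ uniformly
in $j$.

By \eqref{eq-clt}, one more ordinary measurement adds information at least
$\frac12\E\log(1+v(\mu)/\sigma^2)-o(1)$. A local row has covariance at most
$\mathrm{Id}/(nk)$. By the Gaussian entropy bound, one more local measurement
adds at most $\frac12\E\log(1+v(\mu)/\sigma^2)+o(1)$. Hence
$\Phi(j+1)\ge\Phi(j)-o(1)$ uniformly in $j$, and
\[
I(M)\ge\Phi(M)-T\log|\Lambda|\ge\Phi(0)-o(N).
\]

Let $I_k$ be the function $I$ for signals of length $k$, and let $H_k$ be the
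entropy of $k$ letters. Block $b$ receives $M_b\sim\mathrm{Bin}(M,1/n)$ of
the $M$ local measurements. Subadditivity of conditional entropy gives
\[
\Phi(0)\ge n\,\E I_k(M_1)-(nH_k-H_{nk}).
\]
By Lemma \ref{lem-incr}, $I_k$ is Lipschitz with a constant independent of
$k$. Also $\E|M_1-\lfloor\delta k\rfloor|\le\sqrt{\delta k}+1+o(1)$. So, with
$C$ independent of $k$,
\[
\liminf_{N}\frac{I(M)}N\ge\frac{I_k(\lfloor\delta k\rfloor)}k
-\frac C{\sqrt k}-\Big(\frac{H_k}k-\inf_l\frac{H_l}l\Big).
\]
As $k\to\infty$ the last two terms vanish. By the Lipschitz bound, the upper
limit of the first term is $\limsup_NI(M)/N$. So the limit exists and depends
on the sequence $M$ only through $\delta$.

Since $J$ is nonincreasing, $\iota$ is concave, and for
$t=\lceil\epsilon N\rceil$,
\[
\frac{I(M+t)-I(M)}t\le J(M)\le\frac{I(M)-I(M-t)}t .
\]
Let $N\to\infty$ and then $\epsilon\to0$ to obtain the last assertion.
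\end{proof}

\begin{proof}[Verification of Example \ref{ex-codes}]
In both cases let $w$ be $v$ rounded to $\mathcal R$. For large $N$ this
rounding is injective on $\Lambda$.

The empirical entropy code is the minimum of
$-\sum_{i>q}\log\pi(w_i\mid w_{i-q},\dots,w_{i-1})$ over transition kernels
$\pi$. A minimiser is determined by the table of counts, so
$Z_\ell\le|\mathcal R|^q(N+1)^{|\mathcal R|^{q+1}}=e^{o(N)}$. Let $\mu$ be
the stationary process of independent $Q$-blocks with a uniform phase. Use
its kernels of orders $0,\dots,q-1$ as choices of $\pi$, and average the
resulting bounds. By the chain rule, $\ell(w)$ is at most $1/q$ times the sum
of $-\log\mu$ over the $N$ windows $v_j,\dots,v_{\min(j+q-1,N)}$. A window
contributes at most $\log k$ plus the sum of $-\log Q$ over the blocks it
meets, where an incomplete last block is completed arbitrarily. Each block
meets fewer than $q+k$ windows. Thus
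\[
\ell(w)\le-\Big(1+\frac kq\Big)\sum_{b=1}^n\log Q(v_{[b]})
+\frac{N\log k}q+O(1),
\]
which suffices because $q\to\infty$.

LZ78 is a prefix code for each $N$, so $Z_\ell\le1$. Over the fixed alphabet
$\Lambda$ its length exceeds that of any fixed finite-state lossless encoder
by at most $o(N)$, uniformly in the input \cite{ZL78}. Apply this to Shannon
codes for arbitrarily long groups of $Q$-blocks. The input has $O(N/\log N)$
phrases, so writing their last letters in the alphabet $\mathcal R$ adds only
$O(N\log\log N/\log N)=o(N)$.
\end{proof}

\begin{small}
\begin{thebibliography}{BKM$^+$19}

\bibitem[BD11]{BD11} D.~Baron and M.~F.~Duarte.
Universal MAP estimation in compressed sensing.
In \emph{Proc.\ 49th Allerton Conference}, 2011.

\bibitem[BKM$^+$19]{BKM19} J.~Barbier, F.~Krzakala, N.~Macris, L.~Miolane and
L.~Zdeborov\'a. Optimal errors and phase transitions in high-dimensional
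generalized linear models. \emph{Proc.\ Natl.\ Acad.\ Sci.}, 116, 2019.
arXiv:1708.03395.

\bibitem[BM19]{BM19} J.~Barbier and N.~Macris.
The adaptive interpolation method: a simple scheme to prove replica formulas
in Bayesian inference. \emph{Probab.\ Theory Related Fields}, 174, 2019.
arXiv:1705.02780.

\bibitem[CP19]{CP19} A.~Coja-Oghlan and W.~Perkins.
Bethe states of random factor graphs. \emph{Comm.\ Math.\ Phys.}, 366, 2019.

\bibitem[DF84]{DF84} P.~Diaconis and D.~Freedman.
Asymptotics of graphical projection pursuit. \emph{Ann.\ Statist.}, 12, 1984.

\bibitem[DKM06]{DKM06} D.~L.~Donoho, H.~Kakavand and J.~Mammen.
The simplest solution to an underdetermined system of linear equations.
In \emph{Proc.\ ISIT}, 2006.

\bibitem[Don02]{Don02} D.~L.~Donoho. The Kolmogorov sampler.
Technical report, Department of Statistics, Stanford University, 2002.

\bibitem[GSV05]{GSV05} D.~Guo, S.~Shamai and S.~Verd\'u.
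Mutual information and minimum mean-square error in Gaussian channels.
\emph{IEEE Trans.\ Inform.\ Theory}, 51, 2005.

\bibitem[GT02]{GT02} F.~Guerra and F.~L.~Toninelli.
The thermodynamic limit in mean field spin glass models.
\emph{Comm.\ Math.\ Phys.}, 230, 2002.

\bibitem[JMB14]{JMB14} S.~Jalali, A.~Maleki and R.~G.~Baraniuk.
Minimum complexity pursuit for universal compressed sensing.
\emph{IEEE Trans.\ Inform.\ Theory}, 60, 2014. arXiv:1208.5814.

\bibitem[JP17]{JP17} S.~Jalali and H.~V.~Poor.
Universal compressed sensing for almost lossless recovery.
\emph{IEEE Trans.\ Inform.\ Theory}, 63, 2017.

\bibitem[KM10]{KM10} S.~B.~Korada and N.~Macris.
Tight bounds on the capacity of binary input random CDMA systems.
\emph{IEEE Trans.\ Inform.\ Theory}, 56, 2010.

\bibitem[LE18]{LE18} C.~T.~Li and A.~El~Gamal.
Strong functional representation lemma and applications to coding theorems.
\emph{IEEE Trans.\ Inform.\ Theory}, 64, 2018.

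\bibitem[LH11]{LH11} T.~Lattimore and M.~Hutter.
No free lunch versus Occam's razor in supervised learning.
arXiv preprint, November 2011.

\bibitem[Mon08]{Mon08} A.~Montanari.
Estimating random variables from random sparse observations.
\emph{European Trans.\ Telecommunications}, 19, 2008.

\bibitem[RP16]{RP16} G.~Reeves and H.~D.~Pfister.
The replica-symmetric prediction for compressed sensing with Gaussian
matrices is exact. arXiv:1607.02524, 2016.

\bibitem[RT12]{RT12} P.~Raghavendra and N.~Tan.
Approximating CSPs with global cardinality constraints using SDP hierarchies.
In \emph{Proc.\ SODA}, 2012.

\bibitem[Shi93]{Shi93} P.~C.~Shields.
Universal redundancy rates do not exist.
\emph{IEEE Trans.\ Inform.\ Theory}, 39, 1993.

\bibitem[Tal11]{Tal11} M.~Talagrand.
\emph{Mean Field Models for Spin Glasses, Volume I}. Springer, 2011.

\bibitem[VV10]{VV10} N.~K.~Vereshchagin and P.~M.~B.~Vit\'anyi.
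Rate distortion and denoising of individual data using Kolmogorov complexity.
\emph{IEEE Trans.\ Inform.\ Theory}, 56, 2010.

\bibitem[WO05]{WO05} T.~Weissman and E.~Ordentlich.
The empirical distribution of rate-constrained source codes.
\emph{IEEE Trans.\ Inform.\ Theory}, 51, 2005.

\bibitem[ZBD15]{ZBD15} J.~Zhu, D.~Baron and M.~F.~Duarte.
Recovery from linear measurements with complexity-matching universal signal
estimation. \emph{IEEE Trans.\ Signal Process.}, 63, 2015. arXiv:1204.2611.

\bibitem[Zhu17]{Zhu17} J.~Zhu.
\emph{Statistical Physics and Information Theory Perspectives on Linear
Inverse Problems}. PhD thesis, 2017. arXiv:1705.05070.

\bibitem[ZL78]{ZL78} J.~Ziv and A.~Lempel.
Compression of individual sequences via variable-rate coding.
\emph{IEEE Trans.\ Inform.\ Theory}, 24, 1978.

\end{thebibliography}
\end{small}

\end{document}
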